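# A Zipf Law for Replication in Risk-Aware Bayesian Optimization

Claude

*Autonomous unpublished manuscript*

## Summary

A risk-aware hyperparameter optimizer must decide how many seeds each configuration receives. We determine which allocations work, up to logarithmic factors, for a class of objectives that includes conditional value-at-risk (CVaR) and the interquartile mean (IQM).

## Contribution(s)

1. We prove a replication law. For a generic linear surrogate in dimension $d$, finding an $\varepsilon$-optimal configuration faster than exhaustive search requires about $d/(j\varepsilon^2)$ runs at the $j$-th most replicated configuration, for all $j$ up to about $d$. This allocation also suffices.

   **Context:** The regret bound for ERAHBO (Che et al., 2026) shows that variable replication preserves the rate of fixed replication. It does not establish an advantage.

2. We identify the rank-weighted objectives for which fixed replication loses a factor of about $d$ at high accuracy. They are exactly those whose weight function has a jump. The mean-variance objective suffers no such loss.

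   **Context:** Che et al. (2026) list the absence of tail objectives as a limitation of their approach.

3. We find the worst-case regret exponent of kernelized optimization with $s$ distinct replication counts, for every $s$ and every polynomial growth rate of the information gain.

   **Context:** Liu (2027) proves a hierarchy in $s$ for an estimation problem without a surrogate model.

## Abstract

We study Bayesian optimization of a risk-sensitive objective, assuming only that the objective lies in a reproducing kernel Hilbert space. For CVaR, the IQM, and every other rank-weighted objective with a jump, we show that efficient replication must follow a Zipf law. As a consequence, $s$ replication levels cost $\tilde\Theta(d^{1+1/s}/\varepsilon^2)$ runs in dimension $d$. We also prove matching regret bounds, in the worst case over kernels with a given information gain. When $\gamma_T\approx T^{1/3}$, one, two and three levels give regret $T^{3/4}$, $T^{5/7}$ and $T^{7/10}$, approaching $T^{2/3}$. All lower bounds allow fully adaptive sampling.

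## 1 Introduction

Training a reinforcement learning (RL) agent twice with the same hyperparameters can produce very different policies. Risk-aware Bayesian optimization (BO) responds by running configurations repeatedly. RAHBO (Makarova et al., 2021) spends the same number of runs in each round. ERAHBO (Che et al., 2026) varies this number and performs better empirically. Its analysis leaves open whether unequal replication is ever necessary, and what the right allocation is.

The answer depends on the notion of risk. Two runs give an unbiased estimate of a mean-variance objective, so a surrogate model can average the errors across configurations. For CVaR, we show that $k$ runs can conceal a change of nearly $k^{-1/2}$ in the objective at all configurations simultaneously. Averaging cannot remove such errors.

An optimizer therefore needs many short records to cover the search space and a few long records to correct them. Our main result is that it also needs every intermediate scale, in proportions given by a Zipf law.

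## 2 Problem formulation

A run of configuration $x\in\mathcal X$ returns an independent sample from an unknown law $P_x$ on $[0,1]$. We maximize $v(x):=V(P_x)$ for a known functional $V$. We assume $\|v\|_\kappa\le B$ for a kernel with $\kappa(x,x)\le1$, and nothing else about the laws. The information gain is $\gamma_n:=\max_{x_1,\dots,x_n}\frac12\log\det(I+\mathbf K_n)$, where $\mathbf K_n$ is the kernel matrix.

**Objectives.** The mean-variance objective is $\mathrm{MV}(P)=\mathbb E_P Y-\alpha\operatorname{Var}_P Y$. A *rank-weighted* objective is

$$V_w(P)=\int_0^1w(p)F_P^{-1}(p)\,dp=\int_0^1G(F_P(y))\,dy,\qquad G(p):=\int_p^1w. \tag{1}$$

Here $F_P$ is the distribution function, and $w\ge0$ has bounded variation and integral one. We say that $w$ has a *jump* if $w(p_0-)\ne w(p_0+)$ for some $p_0\in(0,1)$. Examples are lower-tail CVaR, with $w=p_0^{-1}\mathbf 1_{[0,p_0]}$, and the IQM used in RL evaluation (Agarwal et al., 2021), with $w=2\cdot\mathbf 1_{[1/4,3/4]}$.

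By (1), $|V_w(P)-V_w(P')|\le\Lambda\|F_P-F_{P'}\|_\infty$ with $\Lambda=\|w\|_\infty$. For the empirical law $\hat P_k$ of $k$ runs, the Dvoretzky–Kiefer–Wolfowitz inequality (Massart, 1990) gives

$$\Pr\big(|V_w(\hat P_k)-V_w(P)|>\Lambda\sqrt{L/k}\big)\le2e^{-2L}. \tag{2}$$

**Replication.** Algorithms may randomize, adapt after every run, and revisit configurations. The *count* $N(x)$ is the total number of runs at $x$. We use totals because revisits make any per-round restriction vacuous.

A *plan* is a sequence of integers $\bar N_1\ge\bar N_2\ge\dots\ge0$, with cost $\sum_j\bar N_j$. An algorithm *obeys* it if, on every execution and for every $j$, its $j$-th largest count is at most $\bar N_j$. The data may decide which configuration gets which count. A plan *suffices* if some algorithm obeying it returns an $\varepsilon$-optimal configuration with probability at least $2/3$ on every instance.

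An algorithm has *$s$ levels* if its nonzero final counts always take at most $s$ distinct values. These values may depend on the data. Fixed replication is the case $s=1$.

**Regret.** With horizon $T$, an algorithm makes between $T$ and $2T$ runs, which lets it finish its last batch. Its sample-count regret is $R_T:=\sum_xN(x)\,(\max v-v(x))$.

Constants $c,C>0$ may change from line to line. They depend only on $V$ and, in Theorem 2, on the kernel, $B$ and $s$. Tildes hide logarithmic factors.

## 3 Related work

Variable replication has been studied for heteroscedastic surrogates (Binois et al., 2019) and for mean-variance BO (Dai et al., 2023; Che et al., 2026). For other risk measures, Torossian et al. (2019) use hierarchical partitions, Takemori (2022) assumes that the whole output law varies smoothly, and Dey et al. (2026) assume known or structured noise laws. These works do not characterize the allocations that an optimizer needs.

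The closest result is due to Liu (2027), who estimates the distribution of the means of exchangeable subjects and finds the rate for each number of distinct counts. That paper combines multilevel estimation with moment matching, as we do. To handle data-dependent counts, we use its device of finding an unused range of counts under a single prior. Batched bandits involve a similar argument and a recursion like our (7) (Gao et al., 2019).

Classical moment matching changes the *average* of a nonsmooth functional (Lepski et al., 1999; Cai and Low, 2011). Our model requires more: the objective must take an exactly prescribed value at every configuration, since $v$ must belong to the RKHS. Lemma 1 achieves this. It can be viewed as a quantitative, many-sample counterpart of the non-elicitability of CVaR (Gneiting, 2011).

The nearly orthogonal features in our lower bounds come from misspecified linear bandits (Du et al., 2020; Lattimore et al., 2020). Maran and Szepesvári (2026) study which kernels amplify misspecification. Our algorithm combines multilevel Monte Carlo (Giles, 2008), robust importance weighting (Camilleri et al., 2021), and maximum-variance elimination (Li and Scarlett, 2022).

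Harmonic allocations also occur in Successive Rejects (Audibert et al., 2010), where they hedge against unknown gaps. Here they are forced by the objective, even though the gap scale is known.

## 4 Method

We describe an algorithm, the *replication ladder*, for a rank-weighted objective on $K$ candidate configurations. Its inputs are counts $k_1<\dots<k_s$, an accuracy $\varepsilon\le1/2$ and a failure probability $\delta$. Put $k_0=0$.

### 4.1 Design weights

For $\zeta>0$, let $n$ be the least positive integer with $48B^2\gamma_n\le n\zeta^2$, and set $D(\zeta):=\max\{1,3\gamma_n\}$.

Given an active set $\mathcal A$, select $x_1,\dots,x_n\in\mathcal A$ greedily by maximal Gaussian process posterior variance, with unit noise. This requires no runs. For $z\in\mathcal A$, let

$$W_z:=n(\mathbf K_n+I)^{-1}\big(\kappa(x_i,z)\big)_{i\le n}.$$

Appendix A shows that, for $\iota$ uniform on $\{1,\dots,n\}$,

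$$\big|\mathbb E[W_z(\iota)v(x_\iota)]-v(z)\big|\le\zeta/4,\qquad \mathbb E\,W_z(\iota)^2\le D(\zeta). \tag{3}$$

### 4.2 The replication ladder

The phases have accuracies $\zeta=2^{-1},\dots,2^{-m_\varepsilon}$, where $m_\varepsilon=\lceil\log_2(2/\varepsilon)\rceil$. Let $L=\log(4Ksm_\varepsilon/\delta)$ and $e_\ell=\Lambda\sqrt{L/k_\ell}$, with $e_0=\infty$. Initially all candidates are active and $\hat v=0$. Each phase proceeds as follows, with $D=D(\zeta)$ and $\bar e_\ell=\min\{4\zeta,e_\ell\}$.

1. Compute the design. Let $\ell^*$ be the least $\ell$ with $e_\ell\le\zeta/(4\sqrt D)$.

2. For $1\le\ell\le\ell^*$, draw $n_\ell=\lceil256s^2LD\bar e_{\ell-1}^2/\zeta^2\rceil$ independent uniform indices $\iota$. For each, *request level $\ell$*: raise the count of $x_\iota$ to $k_\ell$ if it is lower.

3. Set $y_0=\hat v$. For $\ell\ge1$, let $y_\ell(x)$ be the empirical objective of the first $k_\ell$ runs at $x$, clipped to $[\hat v(x)-2\zeta,\hat v(x)+2\zeta]$. Let $W_z^\ell$ be $W_z$ clipped to $\pm\sqrt{Dn_\ell/L}$. Update

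$$\hat v(z)\leftarrow\mathbb E[W_z(\iota)y_0(x_\iota)]+\sum_{\ell=1}^{\ell^*}\frac1{n_\ell}\sum_{\iota\text{ drawn at level }\ell}W_z^\ell(\iota)\,(y_\ell-y_{\ell-1})(x_\iota). \tag{4}$$

4. Discard every $z$ with $\hat v(z)<\max_{\mathcal A}\hat v-2\zeta$.

The output maximizes the final $\hat v$ over $\mathcal A$. Within the active set, the long records go to randomly chosen design points. Their role is to correct the surrogate everywhere.

**Proposition 1.** *Suppose $k_s\ge CLD(\varepsilon/4)/\varepsilon^2$. All nonzero final counts lie in $\{k_1,\dots,k_s\}$, and phase $\zeta$ makes at most*

$$Cs^2L^2D(\zeta)\min\{1,(k_{\ell-1}\zeta^2)^{-1}\} \tag{5}$$

*requests at level $\ell$. With probability at least $1-\delta$, every configuration run in phase $\zeta$ is $8\zeta$-optimal among the candidates, and the output is $\varepsilon$-optimal among them.*

## 5 Results

### 5.1 Which replication plans suffice?

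Consider a pool $\mathcal X\subset\{-1,1\}^d$ of $K$ configurations. Let $\varphi(x)=x/\sqrt d$, $\kappa(x,x')=\frac12(1+\langle\varphi(x),\varphi(x')\rangle)$ and $B=2$. The objective is thus additive in $d$ binary hyperparameters. Call the pool *generic* if $d^2\le K\le e^{cd}$ and

$$\max_{x\ne x'}|\langle\varphi(x),\varphi(x')\rangle|\le\mu:=\sqrt{\frac{6\log K}d},\qquad\frac1K\sum_x\varphi(x)\varphi(x)^\top\preceq\frac2dI. \tag{6}$$

By Hoeffding's inequality and the matrix Chernoff bound (Tropp, 2012), $K$ independent uniform points violate (6) with probability at most $1/K+d(e/4)^{K/d}$.

**Theorem 1 (Replication law).** *Let $V=V_w$.*

*(a) On every pool, with $H=Cd\log^6(dK/\varepsilon)$, a plan suffices if*

$$\bar N_j\ge\frac H{j\varepsilon^2}\qquad\text{for all }j\le H.$$

*(b) Suppose $w$ has a jump, the pool is generic, and $\varepsilon\le\varepsilon_0(w,d,K)$. Every sufficient plan of cost at most $cK/\varepsilon^2$ satisfies*

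$$\bar N_j\ge\frac{c}{\log^{13}K}\cdot\frac d{j\varepsilon^2}\qquad\text{for all }j\le\frac{cd}{\log K}.$$

*For piecewise Lipschitz $w$, one can take $\varepsilon_0=c\min\{d^{-1/2},\log^{-12}K\}$.*

The cost restriction only excludes budgets comparable to exhaustive search. The case $j=1$ concerns caps such as $k_{\max}$. A cap on the total runs per configuration must be about $d$ times the number needed to estimate that configuration's own value.

**Corollary 1.** *Under the assumptions of Theorem 1(b), the cheapest sufficient plan with at most $s$ distinct nonzero entries costs $\tilde\Theta(d^{1+1/s}/\varepsilon^2)$, for each fixed $s$.*

An adaptive algorithm with $s$ preassigned counts and budget $T$ obeys such a plan of cost at most $sT$. Fixed replication therefore needs about $d^2/\varepsilon^2$ runs, while the Zipf plan needs about $d/\varepsilon^2$.

### 5.2 For which objectives is fixed replication enough?

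**Proposition 2.** *Let $V$ be $\mathrm{MV}$, or $V_w$ with no jump. On a generic pool and for all sufficiently small $\varepsilon$, it suffices to give $C\log K/\varepsilon^2$ runs to each of $2(d+1)$ configurations. Every sufficient plan costs at least $cd/\varepsilon^2$.*

Together with Corollary 1, this classifies all rank-weighted objectives. At high accuracy, unequal replication yields a polynomial saving in $d$ if and only if $w$ has a jump.

### 5.3 How does regret depend on the number of levels?

For $b>0$, put $q=(1-b)/2$ and define

$$\theta_s=\begin{cases}1+b+b/s,&b\ge1,\\[1mm] \displaystyle\min_{1\le i\le s}\frac{2+b+(s-i)(1+b)}{s-i+\sum_{l=0}^{i-1}q^l},&b<1.\end{cases}$$

**Theorem 2 (Regret with $s$ levels).** *Fix $b>0$ and $s\ge1$.*

*(a) Let $\kappa$ be a Hölder continuous kernel on a cube with $\gamma_n=\tilde O(n^{b/(2+b)})$. For every rank-weighted objective, an algorithm with $s$ preassigned counts achieves*

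$$\mathbb ER_T=\tilde O\big(T^{\theta_s/(1+\theta_s)}\big).$$

*(b) There are a periodic stationary kernel on $[0,1]$ satisfying these assumptions and a bound $B$, both depending only on $b$, with the following property. If $w$ is piecewise Lipschitz and has a jump, every algorithm with $s$ levels has worst-case regret*

$$\mathbb ER_T=\tilde\Omega\big(T^{\theta_s/(1+\theta_s)}\big).$$

The exponent decreases strictly with $s$ towards $(1+b)/(2+b)$, the exponent of $\sqrt{T\gamma_T}$. Some values are:

| $\gamma_T$ | $s=1$ | $s=2$ | $s=3$ | $s\to\infty$ |
|---|---|---|---|---|
| $T^{1/5}$ | 5/7 | 2/3 | 16/25 | 3/5 |
| $T^{1/3}$ | 3/4 | 5/7 | 7/10 | 2/3 |
| $T^{1/2}$ | 5/6 | 4/5 | 11/14 | 3/4 |

## 6 Conclusion

For CVaR and the IQM, unequal replication is necessary for optimal worst-case performance, and the required allocation is a Zipf law. No fixed number of levels attains the limiting regret exponent.

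The results have limitations. The constants and logarithmic factors are large, so the separations are asymptotic. The hard instances have a regular objective but irregular return laws. Theorem 2(b) uses a specially constructed kernel and is not claimed for Matérn kernels. Finally, Proposition 2 is a worst-case statement, so it leaves room for the instance-dependent savings observed for ERAHBO.

## Appendix A: Upper bounds

### Proof of Proposition 1

**Step 1 (Design weights).** Greedy selection and monotonicity of the posterior variance give, for $z\in\mathcal A$,

$$n\sigma_n^2(z)\le\sum_i\sigma_{i-1}^2(x_i)\le\frac1{\log2}\sum_i\log\big(1+\sigma_{i-1}^2(x_i)\big)\le3\gamma_n.$$

The last sum equals $\log\det(I+\mathbf K_n)$. With $a=W_z/n$, direct expansion shows

$$\sigma_n^2(z)=\Big\|\kappa(z,\cdot)-\sum_ia_i\kappa(x_i,\cdot)\Big\|_\kappa^2+\|a\|_2^2.$$

Bounding each term by $3\gamma_n/n$ proves (3).

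**Step 2 (Requests).** Every phase has $\zeta\ge\varepsilon/4$, and $D$ is nonincreasing, so $\ell^*$ exists. For $\ell\le\ell^*$ we have $\bar e_{\ell-1}>\zeta/(4\sqrt D)$. Rounding up therefore at most doubles $n_\ell$, which proves (5).

**Step 3 (One phase).** Draw all run sequences in advance. By (2), except with probability $\delta/2$, every level-$\ell$ empirical objective at every candidate has error at most $e_\ell$. Condition on such sequences and on earlier phases. Assume inductively that $|\hat v-v|\le2\zeta$ on $\mathcal A$. Then $|y_\ell-v|\le\bar e_\ell$ and $|y_\ell-y_{\ell-1}|\le2\bar e_{\ell-1}$.

With unclipped weights, the expectation of (4) telescopes to $\mathbb E[W_z(\iota)y_{\ell^*}(x_\iota)]$. By (3), this is within $\zeta/4+\sqrt De_{\ell^*}\le\zeta/2$ of $v(z)$.

Since $\mathbb EW_z^2\le D$, clipping changes the level-$\ell$ mean by at most $2\bar e_{\ell-1}\sqrt{DL/n_\ell}$. The clipped summands have variance at most $4\bar e_{\ell-1}^2D$ and magnitude at most $2\bar e_{\ell-1}\sqrt{Dn_\ell/L}$. By Bernstein's inequality, their average deviates by at most $6\bar e_{\ell-1}\sqrt{DL/n_\ell}$, except with probability $2e^{-L}$. Each level thus adds at most $\zeta/(2s)$, and the new estimate has error at most $\zeta$.

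**Step 4 (Elimination).** A union bound over candidates, levels and phases costs another $\delta/2$. On the remaining event, a maximizer always survives and all survivors are $4\zeta$-optimal. The output is $2\zeta$-optimal for the last $\zeta\le\varepsilon/2$. ∎

### Proof of Theorem 1(a)

Let $\lambda=\log(dK/\varepsilon)$ and $\delta=1/3$. Since $\gamma_n\le\frac{d+1}2\log(1+n)$, we have $D\le Cd\lambda$. Use as counts the powers of two between $\varepsilon^{-2}$ and $Cd\lambda^2\varepsilon^{-2}$. Then $s,L,m_\varepsilon\le C\lambda$, and (5) is at most $Cd\lambda^5/(k_\ell\varepsilon^2)$.

Summing over phases and higher levels, at most $H/(k_\ell\varepsilon^2)$ configurations have count at least $k_\ell$. Hence the $j$-th largest count is at most $H/(j\varepsilon^2)$, and it is zero for $j>H$. ∎

### Proof of Theorem 2(a)

**Step 1 (A recursion).** Write $\theta=\theta_s$ and define

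$$h(y)=\max_{0\le r\le1}\big[(b-1)r-(y-2r)_+\big],\qquad Y_0=0,\quad Y_{\ell+1}=\theta-h(Y_\ell). \tag{7}$$

We claim that $Y_0<\dots<Y_s=2+b$.

If $b\ge1$, a maximizer is $r=1$, and $Y_\ell=2+\ell b/s$ for $\ell\ge1$.

If $b<1$, the maximizer is $r=\min\{1,y/2\}$, so $Y_{\ell+1}=\theta+\max\{qY_\ell,Y_\ell-1-b\}$. Since $\sum_lq^l<2/(1+b)$ for every finite sum, we have $\theta>1+b$, and the sequence increases. The first branch applies while $Y_\ell\le2$, and the second afterwards. Both branches are increasing functions, so

$$Y_s=\max_{1\le i\le s}\Big[\theta\sum_{l<i}q^l+(s-i)(\theta-1-b)\Big]=2+b.$$

One more step would exceed $2+b$, so $\theta_{s+1}<\theta_s$. In both cases, $1+b<\theta_s\le1+b+\max\{1,b\}/s\le2+2b$.

**Step 2 (Regret).** Run the ladder with $\delta=1/T$ on a net of polynomial size and approximation error $1/T$. Here $D(\zeta)=\tilde O(\zeta^{-b})$. Take $k_\ell=\lceil\varepsilon^{-Y_\ell}\log^CT\rceil$. By (5) and (7), level $\ell$ in a phase with $\zeta\asymp\varepsilon^r$ satisfies

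$$\zeta n_\ell k_\ell=\tilde O\big(\varepsilon^{-(b-1)r+(Y_{\ell-1}-2r)_+-Y_\ell}\big)=\tilde O(\varepsilon^{-\theta}).$$

The ladder therefore uses $\tilde O(\varepsilon^{-1-\theta})$ runs and, with probability $1-\delta$, has regret $\tilde O(\varepsilon^{-\theta})$. Choose $\varepsilon=\tilde\Theta(T^{-1/(1+\theta)})$ so that it uses at most $T$ runs.

Then give $k_1$ runs each to fresh points arbitrarily close to the output, until $T$ is reached. This adds $O(T\varepsilon)$ expected regret and no new level. ∎

### Proof of Proposition 2

**Step 1 (Design).** Let $\Phi(x)=(1,\varphi(x))$, viewed in the span of these vectors, which has dimension $d'\le d+1$. Choose a set $S$ of $n=2(d+1)$ configurations maximizing $\det\Sigma$, where $\Sigma=\sum_{x\in S}\Phi(x)\Phi(x)^\top$. For $z\notin S$, put $\Sigma'=\Sigma+\Phi(z)\Phi(z)^\top$. Then

$$(n+1-d')\det\Sigma'=\sum_{x\in S\cup\{z\}}\det\big(\Sigma'-\Phi(x)\Phi(x)^\top\big)\le(n+1)\det\Sigma.$$

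Thus $\Phi(z)^\top\Sigma^{-1}\Phi(z)\le1$, which also holds for $z\in S$. So the least-squares prediction weights at every $z$ have Euclidean norm at most one.

**Step 2 (Estimation).** For MV, use the sample mean and unbiased sample variance of $k$ runs.

For $V_w$, use the empirical objective. We may take $w$ continuous on $[0,1]$, with modulus $\omega$. In the expansion of $G$ in (1), the linear term has mean zero. Splitting the remainder at $|\hat F-F|=k^{-1/4}$ bounds the bias by $\omega(k^{-1/4})k^{-1/2}+\Lambda k^{-3/4}=o(k^{-1/2})$, uniformly in $P$.

In both cases, one run changes an estimate by at most $C/k$. By McDiarmid's inequality, with probability $2/3$ all predictions have error at most $C\sqrt{\log K/k}+\sqrt n\,o(k^{-1/2})$. This proves sufficiency.

**Step 3 (Lower bound).** Use Bernoulli laws in a parameter interval where the slope of $V$ is bounded away from zero. These realize $v=\text{const}+4\varepsilon\langle\varphi(x^*),\varphi(\cdot)\rangle$, whose only $\varepsilon$-optimal point is $x^*$. By (6), the divergence from the constant instance after $T$ runs, averaged over $x^*$, is at most $C\varepsilon^2T/d$. Pinsker's inequality forces $T\ge cd/\varepsilon^2$. ∎

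## Appendix B: Hiding the objective from short records

For a prior $\Pi$ on laws, write $\Pi^k=\int P^{\otimes k}\,\Pi(dP)$ for the law of $k$ runs.

**Lemma 1.** *Let $w$ have a jump. There are $v_0\in[1/4,3/4]$ and numbers $\eta_0(m)>0$ with the following property. For every integer $m\ge1$ and $0<\eta\le\eta_0(m)$, there are priors $\Pi$ and $(\Pi_t)_{|t|\le c}$ on laws with a common finite support in $[1/4,3/4]$, such that $V_w(P)=v_0+t$ holds $\Pi_t$-almost surely, and:*

*(i) $\mathrm{TV}(\Pi_t^k,\Pi^k)\le2^{-m}$ if $|t|\le\eta$ and $k\le c/(m^{12}\eta^2)$;*

*(ii) $\mathrm{TV}(\Pi_t^k,\Pi^k)\le C|t|\sqrt k$ if $\eta<|t|\le c$.*

*For piecewise Lipschitz $w$, one can take $\eta_0(m)=cm^{-12}$.*

*Proof.* We construct laws on $[0,1]$. Applying $y\mapsto1/4+y/2$ afterwards only changes constants.

**Step 1 (A polynomial path of laws).** Let $w_\pm=w(p_0\pm)$ and $J=w_+-w_-\ne0$. Choose a continuity point $p_1\in(0,1)$ of $w$ with $w(p_1)>0$. There is a nondecreasing $\omega$ with $\omega(0+)=0$ such that, with errors at most $|\xi|\omega(|\xi|)$,

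$$G(p_0+\xi)\approx G(p_0)-w_-\xi-J\xi_+,\qquad G(p_1+\xi)\approx G(p_1)-w(p_1)\xi.$$

For piecewise Lipschitz $w$, we have $\omega(\xi)\le C\xi$.

Set $M=4(m+1)^3$ and $\tau=64M^2\eta/|J|$. Split $[0,1)$ into halves $I_0,I_1$, in the same order as $p_0,p_1$. Split $I_0$ into $M$ equal half-open cells, numbered $l=0,\dots,M-1$ from right to left. For $z\in[0,1]$, define $P_z$ by

$$F_z=p_0+\tau(z-l/M)\ \text{ on cell }l,\qquad F_z=p_1+\tau u(z)\ \text{ on }I_1,$$

where $u$ is a quadratic with bounded coefficients, chosen below.

For $\tau\le c$ this is a valid law. It has $M-1$ atoms of fixed mass $\tau/M$, and three large atoms at $0,\frac12,1$. The large masses are polynomials in $z$. They stay within $C\tau$ of positive constants for all complex $|z|\le2$.

**Step 2 (The objective oscillates).** Let $\psi(z)=\{Mz\}(1-\{Mz\})$, where braces denote the fractional part. Summing an arithmetic progression gives

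$$\frac1M\sum_{l=0}^{M-1}(z-l/M)_+=\frac{z^2}2+\frac z{2M}+\frac{\psi(z)}{2M^2}.$$

Define $u$ by

$$w(p_1)u(z)=-w_-\Big(z-\frac{M-1}{2M}\Big)-J\Big(\frac{z^2}2+\frac z{2M}+\frac1{16M^2}\Big).$$

With $v_0=(G(p_0)+G(p_1))/2$, equation (1) yields

$$V_w(P_z)-v_0=-\frac{J\tau}{4M^2}\Big(\psi(z)-\frac18\Big)+O\big(\tau\,\omega(C\tau)\big).$$

Choose $\eta_0(m)$ so that $\tau\le c$ and $\omega(C\tau)\le c/M^2$. For piecewise Lipschitz $w$, $\eta_0=cM^{-4}$ works. The error is then at most $\eta$, while the main term sweeps $[-2\eta,2\eta]$ on each interval $[l/M,(l+1)/M]$.

Consequently $|V_w(P_z)-v_0|\le3\eta$ for all $z\in[0,1]$. Moreover, for every $|t|\le\eta$, each of these intervals contains a point $z_l$ with $V_w(P_{z_l})=v_0+t$.

**Step 3 (Matching moments on a level set).** We claim that some probability distribution on $\{z_l\}$ has the same first $m$ moments as the uniform distribution on $[0,1]$.

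Otherwise, separation gives a polynomial $Q$ of degree at most $m$ with $\int_0^1Q=0$ and all $Q(z_l)>0$. On each interval, the negative part $Q_-$ is at most the variation of $Q$ there. Hence

$$\frac12\int|Q|=\int Q_-\le\frac1M\int|Q'|\le\frac{2m}M\|Q\|_\infty\le\frac{2m(m+1)^2}M\int|Q|.$$

The second inequality holds because $Q$ has at most $m$ monotone pieces. The third follows from the Legendre expansion, whose reproducing kernel is bounded by $\sum_{i\le m}(2i+1)=(m+1)^2$. This contradicts the choice of $M$.

Let $\Pi_t$ be the law of $P_z$ under the matching distribution, and let $\Pi$ be its law under uniform $z$. Taking the least solutions $z_l$ and the minimum-norm weights makes the choice measurable in $t$.

**Step 4 (Indistinguishability).** For complex $|z|\le2$, the complex measure $P_z$ has total mass one. By Cauchy–Schwarz,

$$\|P_z\|_1^2\le1+\sum_y\frac{|P_z(y)-P_0(y)|^2}{P_0(y)}\le1+C\tau^2.$$

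So $\|P_z^{\otimes k}\|_1\le2$ for $k\le c/\tau^2$. Write $P_z^{\otimes k}=\sum_iA_iz^i$. Cauchy's estimate gives $\|A_i\|_1\le2^{1-i}$. The terms with $i\le m$ cancel by Step 3, so

$$\mathrm{TV}(\Pi_t^k,\Pi^k)\le\tfrac12\sum_{i>m}2^{1-i}=2^{-m}.$$

Since $\tau\le Cm^6\eta$, this proves (i).

**Step 5 (Larger offsets).** For $\eta<|t|\le c$, draw $z$ uniformly and add a constant to $F_z$ on $I_1$ so that the objective equals $v_0+t$. Since $w\ge w(p_1)/2$ near $p_1$, a constant of size $O(|t|+3\eta)=O(|t|)$ does this. Only large atoms change, so the divergence per run is $O(t^2)$. Pinsker's inequality and convexity give (ii). ∎

## Appendix C: Lower bound for replication plans

### Proof of Theorem 1(b)

Fix $j\le cd/\log K$.

**Step 1 (A random instance).** Draw $x^*$ uniformly from the pool and, independently, $g\sim\mathcal N(0,I_d)$. Set

$$\sigma^2=800\varepsilon^2j/d,\qquad\vartheta=\sigma g+4\varepsilon\varphi(x^*),\qquad t(x)=\langle\vartheta,\varphi(x)\rangle.$$

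Let $\mathcal G$ be the event that $\max_x|\langle g,\varphi(x)\rangle|\le2\sqrt{\log K}$ and $\|g\|\le10\sqrt d$. It has probability at least $0.95$. Put

$$\eta=2\sigma\sqrt{\log K}+4\varepsilon\mu\le C\varepsilon\sqrt{j\log K/d}.$$

For small $c$ we have $\eta\le\varepsilon$. On $\mathcal G$, therefore, $|t(x)|\le\eta$ for $x\ne x^*$, while $3\varepsilon\le t(x^*)\le5\varepsilon$. Also $\|\vartheta\|\le1$, because $\varepsilon\le c/\sqrt d$.

Apply Lemma 1 with $m=\lceil\log_2(100K)\rceil$. On $\mathcal G$, draw $P_x\sim\Pi_{t(x)}$ independently. Then $v=v_0+t$ has norm at most $2$, and $x^*$ is its only $\varepsilon$-optimal point.

Let $k=\lfloor c/(m^{12}\eta^2)\rfloor$ be the record length allowed by Lemma 1(i). It is enough to prove $\bar N_j>k$. Suppose instead that a successful algorithm obeys a plan with $\bar N_j\le k$.

**Step 2 (A short list).** Let $k'=\min\{k,\lfloor c_1/\varepsilon^2\rfloor\}$, with $c_1$ so small that Lemma 1(ii) gives distance at most $0.01$ for $k'$ runs at $x^*$. Let $S$ consist of the output and all configurations run more than $k'$ times. The plan implies

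$$|S|\le j+\frac{\varepsilon^2}{c_1}\sum_i\bar N_i\le K/10.$$

On $\mathcal G$, success implies $x^*\in S$.

**Step 3 (A simulated experiment).** Draw the first $k$ runs at each configuration independently from $\Pi^k$, without using $\vartheta$. When run $k+1$ is requested at $x$, look up $t(x)$. If $|t(x)|\le\eta$, continue from the conditional law under $\Pi_{t(x)}$ given the first $k$ runs. Otherwise return zeros.

On $\mathcal G$, Lemma 1 couples this simulation with the real experiment. Except with probability $K2^{-m}+0.01\le0.02$, they have the same full sequences at all $x\ne x^*$ and the same first $k'$ runs at $x^*$. These data and the algorithm's seed determine whether $x^*\in S$. Thus

$$\Pr\nolimits_{\rm sim}(x^*\in S)\ge\tfrac23\cdot0.95-0.02>0.6.$$

**Step 4 (Few measurements reveal little).** The simulation accesses $\vartheta$ through fewer than $j$ adaptive linear measurements. Orthonormalize their directions as $o_1,o_2,\dots$, dropping dependent ones. Given $x^*$ and the past, $\langle\vartheta,o_i\rangle$ is Gaussian with variance $\sigma^2$ and mean $4\varepsilon\langle\varphi(x^*),o_i\rangle$.

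Let $\mathbb P_{x^*}$ be the law of the simulation given $x^*$, and $\mathbb P_0$ its law when $\vartheta=\sigma g$. The chain rule and (6) give

$$\frac1K\sum_{x^*}\mathrm{KL}(\mathbb P_0\|\mathbb P_{x^*})=\frac{8\varepsilon^2}{\sigma^2}\,\mathbb E_0\sum_i\frac1K\sum_{x^*}\langle\varphi(x^*),o_i\rangle^2\le\frac{16\varepsilon^2j}{\sigma^2d}=\frac1{50}.$$

Under $\mathbb P_0$, a uniform $x^*$ lies in $S$ with probability at most $0.1$. Pinsker's inequality now gives $\Pr_{\rm sim}(x^*\in S)\le0.2$, a contradiction. ∎

### Proof of Corollary 1

For the upper bound, take $k_\ell=\lceil\varepsilon^{-2}(Cd\lambda^2)^{\ell/s}\rceil$ with $\lambda=\log(dK/\varepsilon)$. Include one plan entry $k_\ell$ for every level-$\ell$ request. By (5), the cost is $\tilde O(d^{1+1/s}/\varepsilon^2)$.

For the lower bound, a cost above $cK/\varepsilon^2\ge cd^2/\varepsilon^2$ is already large enough. Otherwise Theorem 1(b) applies up to $j^*=\lfloor cd/\log K\rfloor$. Let $j_1<j_2<\cdots$ be the last indices of the blocks of equal nonzero entries, with $j_0=0$. One of them is at least $j^*$.

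Multiplying the ratios $(j_\ell+1)/(j_{\ell-1}+1)$ up to the first such block shows that some $\ell$ has $j_{\ell-1}<j^*$ and $j_\ell/(j_{\ell-1}+1)\ge(j^*)^{1/s}/2$. The cost is at least

$$j_\ell\,\bar N_{j_{\ell-1}+1}\ge\frac{c\,d\,(j^*)^{1/s}}{\varepsilon^2\log^{13}K}.\qquad∎$$

## Appendix D: Regret lower bound

### Proof of Theorem 2(b)

We work on the circle $\mathbb R/\mathbb Z$. Put $\nu=1/b$ and $A=2(3+2b)/b$.

**Step 1 (The kernel).** For powers of two $j\le d$ with $d\ge2$, there are integers $1\le n_i\le N_d:=\lceil d^{A+1}\rceil$ such that

$$\psi_{d,j}(x):=\frac jd\sum_{i=1}^{d/j}\cos(2\pi n_ix)\quad\text{satisfies}\quad|\psi_{d,j}(x)|\le C\sqrt{\frac{j\log d}d}\quad\text{for }d^{-A}\le|x|\le\tfrac12. \tag{8}$$

Indeed, for independent uniform $n_i$, each cosine has mean at most $1/(2N_d|x|)\le1/d$ in absolute value. Apply Hoeffding's inequality on a grid of mesh $1/(dN_d)$, and extend using the Lipschitz constant $2\pi N_d$.

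Let $\beta$ be a smooth, even, positive definite function supported in $(-\frac12,\frac12)$, with $\beta(0)=1$. Define $\kappa_{d,j}(x)=\beta(jx)\psi_{d,j}(x)$ for $|x|\le\frac12$. Our stationary kernel is

$$\kappa(x)=\frac1Z\Big[\sum_{l\in\mathbb Z}\frac{\cos(2\pi lx)}{(1+|l|)^{1+2\nu}}+\sum_{d,j}d^{-2\nu}\kappa_{d,j}(x)\Big],$$

where $Z$ ensures $\kappa(0)=1$. It is Hölder continuous, because each $\kappa_{d,j}$ is bounded by one and has Lipschitz constant polynomial in $d$. Its RKHS contains all smooth periodic functions. Moreover, $\|1\|_\kappa\le\sqrt Z$ and $\|\kappa_{d,j}(\cdot-x^*)\|_\kappa\le\sqrt Zd^\nu$. Set $B=2\sqrt Z$.

**Step 2 (Information gain).** If a kernel is a sum of complex exponentials with weights $\lambda_i\ge0$, repetitions allowed, Hadamard's inequality gives $2\gamma_n\le\sum_i\log(1+n\lambda_i)$.

The $(d,j)$ term has weights $d^{-1-2\nu}\hat\beta(l/j)/(2Z)$ for $l\in\mathbb Z$, each occurring $2d/j$ times. For $0<p\le1$, we have $\log(1+y)\le y^p/p$ and $\sum_l\hat\beta(l/j)^p\le C_pj$. So this term contributes at most $C_pd\,(nd^{-1-2\nu})^p$.

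Take $p=1/(2+4\nu)$ for $d\le n^{1/(1+2\nu)}$, and $p=1$ otherwise. Summing, and adding $O(n^{1/(1+2\nu)})$ for the first series, gives $\gamma_n=O(n^{b/(2+b)}\log n)$.

**Step 3 (Scales).** Let $T$ be large, $L=\log T$, $\varepsilon=T^{-1/(1+\theta)}$ and $m=\lceil2\log_2T\rceil$. Take $Y_\ell$ from (7), and let $r_\ell$ be the maximizer for $h(Y_\ell)$ identified there. Define

$$\bar k_0=0,\qquad\bar k_\ell=\varepsilon^{-Y_\ell}\quad(1\le\ell\le s),\qquad\bar k_{s+1}=\infty.$$

For $0\le\ell\le s$, choose powers of two $j_\ell\le d_\ell$ with

$$d_\ell\asymp L\varepsilon^{-br_\ell},\qquad d_\ell/j_\ell\asymp\varepsilon^{-(Y_\ell-2r_\ell)_+},$$

taking $j_\ell=d_\ell$ when $Y_\ell\le2r_\ell$. Since $Y_\ell\le2+b$, we have $j_\ell\ge cL$. If $j_\ell<d_\ell$, then $r_\ell=1$, and $\theta\le2+2b$ gives $d_\ell^{-A}\le T^{-2}$.

Set $\Delta_\ell=\varepsilon^{r_\ell}L^{-13-\nu}$ and $\eta_\ell=C\Delta_\ell\sqrt{Lj_\ell/d_\ell}$. Then $\eta_\ell\le\eta_0(m)$ and $\bar k_\ell\eta_\ell^2\le cm^{-12}$. Thus Lemma 1(i), with $\eta=\eta_\ell$, covers records of length up to $\bar k_\ell$.

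**Step 4 (Instances).** Partition the circle into equal arcs $X_0,\dots,X_s$, and let $X_\ell'$ be the middle half of $X_\ell$. Let $\chi_\ell$ be a smooth function with values in $[0,1]$, equal to one on $X_\ell'$ and supported in the interior of $X_\ell$.

The *null* objective is $v_0-\sum_\ell\Delta_\ell\chi_\ell$, with maximum $v_0$. For $x^*$ in the middle half of $X_\ell'$, the *alternative* adds

$$t(x)=2\Delta_\ell\,\kappa_{d_\ell,j_\ell}(x-x^*).$$

For large $T$, all these objectives have norm at most $B$, and $t$ is supported in $X_\ell'$. By (8), $|t(x)|\le\eta_\ell$ when $|x-x^*|\ge d_\ell^{-A}$. If $j_\ell=d_\ell$, this bound holds everywhere.

For $x\in X_i$, draw $P_x$ from the prior $\Pi_{t(x)}$ with parameter $\eta_i$, and translate it by $-\Delta_i\chi_i(x)$. Under the null, use $t=0$. Translating a law translates $V_w$ equally, so this realizes the required objective exactly.

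We treat the draws at distinct points as independent. To obtain measurable instances, generate each draw from a uniform seed shared within a cell of a fine partition. An execution visits finitely many points, so its law converges in total variation to the independent model as the mesh tends to zero. Lower bounds on expected regret therefore transfer.

**Step 5 (An unused range of counts).** Every execution leaves one of the $s+1$ ranges $(\bar k_\ell,\bar k_{\ell+1}]$ without a final count. Fix an $\ell$ for which this has null probability at least $1/(s+1)$. Let $U$ be the number of configurations in $X_\ell'$ with count above $\bar k_\ell$.

Suppose first that, with null probability at least $1/(2s+2)$, the range is unused and $U>j_\ell/\sqrt L$. Then $\ell<s$. On this event, each of the $U$ configurations has count above $\bar k_{\ell+1}$ and gap $\Delta_\ell$. The expected null regret is therefore at least

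$$\frac{\Delta_\ell\,j_\ell\,\bar k_{\ell+1}}{(2s+2)\sqrt L}=\tilde\Omega\big(\varepsilon^{-h(Y_\ell)-Y_{\ell+1}}\big)=\tilde\Omega(\varepsilon^{-\theta}).$$

**Step 6 (A missed optimum).** Otherwise, $U\le j_\ell/\sqrt L$ has null probability at least $1/(2s+2)$. Let $E(x^*)$ be the event that:

- no configuration within $1/j_\ell$ of $x^*$ has count above $\bar k_\ell$;
- at most $T/2$ runs lie within $1/j_\ell$ of $x^*$;
- if $j_\ell<d_\ell$, no run lies within $d_\ell^{-A}$ of $x^*$.

For any execution with $U\le j_\ell/\sqrt L$, these conditions fail for a fraction $O(L^{-1/2}+j_\ell^{-1}+T^{-1})=o(1)$ of the possible $x^*$. Hence, for some $x^*$, the event $E(x^*)$ has null probability at least $1/(4s+4)$.

Couple the null with this alternative as configurations are visited. Where $t=0$, use identical run sequences. Where $0<|t|\le\eta_\ell$, Lemma 1(i) matches the first $\lfloor\bar k_\ell\rfloor$ runs except with probability $2^{1-m}$. The total failure probability is at most $4T2^{-m}=o(1)$.

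If no coupling fails and the null execution lies in $E(x^*)$, the two executions coincide. So $E(x^*)$ also has probability bounded below under the alternative. On this event, at least $T/2$ runs have value at most $v_0$, whereas $v(x^*)=v_0+\Delta_\ell$. The expected regret is $\Omega(\Delta_\ell T)=\tilde\Omega(\varepsilon T)$.

Since $\varepsilon T=\varepsilon^{-\theta}=T^{\theta/(1+\theta)}$, both cases give the claim. ∎
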